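# Inverse electromagnetic source scattering problems with multi-frequency far field intensity: hidden invariances and generic uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what the intensity $|E^\infty|$ of the electric far field, measured without a polarizer or a reference source, reveals about a compactly supported current. The intensity is known to be invariant under translations of the source. We show that it is invariant under a much larger, noncommutative group. As a consequence, every continuous far field with the same modulus is approximated uniformly, on any frequency band, by far fields of compactly supported sources that have *exactly* the given intensity in all directions and at all frequencies. This remains true for real sources, and when the phased far field is also known on finitely many great circles. In particular, the strips reconstructed by the direct sampling method can be moved independently of one another without changing the intensity. In the opposite direction, we prove that a generic source in a given ball or cuboid is determined by its intensity, up to the trivial ambiguities, among all sources in that region. This uniqueness fails for every radiating source once the region is enlarged, however slightly.

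**Keywords:** electromagnetic source scattering, far field intensity, phase retrieval, non-uniqueness, generic uniqueness, direct sampling methods.

**AMS subject classifications:** 35R30, 78A46, 42B10

## 1. Introduction

We consider the recovery of a current density from the electromagnetic waves that it radiates, a problem that occurs in antenna design and in medical imaging. One frequency is not sufficient, since some currents do not radiate [1]. With phased far field data at many frequencies, the radiating part of a frequency independent current can be reconstructed [16].

Often only the modulus of the field can be measured. The usual remedy is to add known reference objects. We refer to [10, 17] for acoustic sources and to [18] for electromagnetic obstacles and media. For electromagnetic sources, Ji and Liu [9] related the intensity $|E^\infty|$ to the outward energy flux. They observed that it does not change when the source is translated or multiplied by a constant of modulus one. They then added a magnetic dipole and recovered strips containing the source from the moduli of single polarization components. Their observation suggests a question that does not seem to have been asked: *Are these essentially the only invariances, and what does the intensity determine by itself?*

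The scalar theory suggests that little is lost. A compactly supported function with irreducible Fourier–Laplace transform is determined by its Fourier modulus, among all compactly supported functions, up to translation, a constant phase and conjugate reflection [6]. Nontrivial ambiguities require a factorization, as in the classical work [14] and the recent examples of Novikov and Xu [13]. For discrete two-component signals in one variable, generic uniqueness holds when several polarizers are used [5]. The total intensity of an *unconstrained* vector signal is preserved by paraunitary filters [15]. However, their usual building blocks, constant unitary matrices and delays of single components, do not preserve tangential fields and therefore do not apply to Maxwell's equations.

In this paper, we show that the electromagnetic answer is opposite to the scalar one. For *every* source, the complete intensity and the compactness of the support leave the phase and the polarization on a frequency band arbitrary, up to any positive tolerance. The source can be modified by a unitary convolution operator that preserves the charge density. Alternatively, it can be kept real. What restores uniqueness is a tight bound on the support. We prove generic uniqueness in $L^2(\Omega)^3$ when $\Omega$ is a ball or a cuboid, and we show that any slack in $\Omega$ destroys it.

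The main observation is that the operator $J\mapsto\operatorname{curl}\big[\overline{J(-\,\cdot)}\big]$ generates invariances of the intensity that have finite range and do not commute with translations. The resulting group is close to the one studied in ensemble control of the Bloch equations. We borrow the use of Lie brackets and polynomial approximation from Li and Khaneja [12] and Beauchard, Coron and Rouchon [3]; see also [19] for several parameters. The uniqueness proof uses the classical fact that real zeros are visible in a Fourier modulus, together with the grid argument of Alon's Combinatorial Nullstellensatz [2].

The rest of the paper is arranged as follows. Section 2 formulates the two inverse problems and introduces the new invariances. Section 3 proves the approximation theorem and applies it to the direct sampling method (DSM). Section 4 proves generic uniqueness. Section 5 gives an example in closed form.

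## 2. Electromagnetic source scattering and invariances of the intensity

For $a,b\in\mathbb C^3$, the product $a\cdot b$ is bilinear and $|a|^2=a\cdot\bar a$. A *source* is a compactly supported field $J\in L^2(\mathbb R^3)^3$ that does not depend on the frequency. Let $(E,H)$ be the radiating solution of

$$\operatorname{curl}E-i\omega\mu H=0,\qquad \operatorname{curl}H+i\omega\epsilon E=J\qquad\text{in }\mathbb R^3,$$

with constants $\epsilon,\mu>0$. Put $k=\omega\sqrt{\epsilon\mu}$ and $Z=\sqrt{\mu/\epsilon}$. We combine the direction $\hat x\in\mathbb S^2$ and the wavenumber into $\xi=k\hat x$, so that $k=|\xi|$ throughout. With $\hat J(\xi)=\int e^{-i\xi\cdot y}J(y)\,dy$, the electric far field pattern is [9]

$$E^\infty(\xi;J)=ikZ\,(\mathbb I-\hat x\hat x^{T})\hat J(\xi),\qquad |E^\infty(\xi;J)|=Z\,|\xi\times\hat J(\xi)|. \tag{2.1}$$

Two sources have *the same intensity* if the moduli in (2.1) agree for all $\xi\ne0$. Since $|\xi\times\hat J|^2$ is real analytic, agreement on a nonempty open set suffices. The far field depends only on $\operatorname{curl}J$, and we call $J$ *radiating* if $\operatorname{curl}J\neq0$.

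Let $J^*(y)=\overline{J(-y)}$, whose Fourier transform is $\overline{\hat J}$. We call $J'$ *equivalent* to $J$ if

$$\operatorname{curl}J'=c\operatorname{curl}J(\cdot+h)\quad\text{or}\quad \operatorname{curl}J'=c\operatorname{curl}J^*(\cdot+h) \tag{2.2}$$

for some $|c|=1$ and $h\in\mathbb R^3$. Equivalent sources have the same intensity. We study the following problems.

- **IP-A:** *What does the intensity determine if the source is only known to have compact support?*
- **IP-B:** *Does the intensity determine the source up to equivalence if the support lies in a given region?*

On the space $\mathcal T_\xi=\{F\in\mathbb C^3:\xi\cdot F=0\}$ of tangential vectors, define

$$\mathsf jF=-i\,\hat x\times\bar F .$$

Then $\mathsf j^2=-1$ and $\mathsf j\,i=-i\,\mathsf j$. The vectors $F$ and $\mathsf jF$ have equal length and are Hermitian orthogonal. Hence $\mathcal T_\xi$ is a one-dimensional left vector space over the quaternions $\mathbb H=\{a+b\,\mathsf j:a,b\in\mathbb C\}$, and $|wF|=|w||F|$ for $w\in\mathbb H$. From (2.1) we obtain the key identity

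$$E^\infty(\xi;\operatorname{curl}J^*)=k\,\mathsf j\,E^\infty(\xi;J). \tag{2.3}$$

Let $\mathcal E$ be the algebra of Fourier transforms of compactly supported distributions, and write $\alpha(D)$ for the Fourier multiplier with symbol $\alpha$. The algebra $\mathcal E$ is closed under complex conjugation and contains the polynomials and the functions $e^{ih\cdot\xi}$. It also contains $\cos(tk)$ and $\sin(tk)/k$, whose kernels are supported on the sphere $|y|=|t|$ by Kirchhoff's formula. Set

$$\mathcal A=\{\alpha+k\beta\,\mathsf j:\alpha,\beta\in\mathcal E\},\qquad \Gamma=\{w\in\mathcal A:|w|\equiv1\text{ on }\mathbb R^3\}.$$

The formula

$$(\alpha+k\beta\mathsf j)(\alpha'+k\beta'\mathsf j)=(\alpha\alpha'-k^2\beta\overline{\beta'})+k(\alpha\beta'+\beta\overline{\alpha'})\mathsf j \tag{2.4}$$

shows that $\mathcal A$ is a ring. It is closed under quaternion conjugation, so $\Gamma$ is a group.

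We call an $\mathbb H$-valued function $w=a+b\,\mathsf j$ *symmetric* if $w(-\xi)=\mathsf j\,w(\xi)\,\mathsf j^{-1}$. This means that $a(-\xi)=\overline{a(\xi)}$ and $b(-\xi)=\overline{b(\xi)}$. The symmetric elements of $\Gamma$ form a subgroup $\Gamma_{\rm sym}$, which contains $e^{ih\cdot\xi}$ and $e^{tk\mathsf j}$.

**Theorem 2.1.** *Let $J$ be a source and $w=\alpha+k\beta\mathsf j\in\Gamma$. Then*

$$J_w=\alpha(D)J+\beta(D)\operatorname{curl}J^*$$

*is a source with $E^\infty(\cdot\,;J_w)=wE^\infty(\cdot\,;J)$. In particular, it has the same intensity as $J$. If $J$ is real and $w$ is symmetric, then $J_w$ is real.*

*Proof.* The kernels have compact support and $|\alpha|,|k\beta|\le1$, so $J_w$ is a source. The far field identity follows from (2.3). If $w$ is symmetric, both kernels are real. ∎

Translations and constant phases correspond to $w=ce^{ih\cdot\xi}$. The next theorem shows that every radiating source has other ambiguities.

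**Theorem 2.2.** *Let $J$ be radiating. For $t\in\mathbb R$, the sources*

$$J^{(t)}=\cos(t|D|)J+\frac{\sin(t|D|)}{|D|}\operatorname{curl}J^*,\qquad J^{[t]}=\cos(t|D|)J+i\,\frac{\sin(t|D|)}{|D|}\operatorname{curl}J$$

*have the same intensity as $J$. Their supports lie within distance $|t|$ of $\operatorname{supp}J\cup(-\operatorname{supp}J)$ and of $\operatorname{supp}J$, respectively. If $J$ is real, so is $J^{(t)}$. In either family, at most two values of $t$ give sources in any one equivalence class.*

*Proof.* Write $E^\infty=E^\infty(\cdot\,;J)$. The far field of $J^{(t)}$ is $e^{tk\mathsf j}E^\infty$. The far field of $J^{[t]}$ is $\cos(tk)E^\infty-\sin(tk)\,\hat x\times E^\infty$, a rotation of $E^\infty$ about $\hat x$. This proves the claim on the intensity. The claims on supports and reality follow from the form of the kernels.

Among three equivalent members of one family, two are related by the first alternative in (2.2). Call their parameters $t$ and $s$, and write $c=e^{i\theta}$. Consider the dense set where $E^\infty\ne0$. There, $e^{i(h\cdot\xi+\theta)}$ equals $e^{(t-s)k\mathsf j}$ for the first family. For the second, it is an eigenvalue of a plane rotation by the angle $(s-t)k$. Taking real parts, we find in both cases

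$$\cos(h\cdot\xi+\theta)=\cos\big((t-s)|\xi|\big),\qquad \xi\in\mathbb R^3 .$$

Restricting to a line through the origin orthogonal to $h$ gives $t=s$. ∎

The second family is a frequency dependent version of the classical duality rotation [4]. It commutes with translations. The first family does not, and we exploit this next.

## 3. Non-uniqueness and DSM for IP-A

Fix $K=(k_{\min},k_{\max})$ with $0<k_{\min}<k_{\max}<\infty$, and let $X=\{\xi:|\xi|\in\overline K\}$. We also allow sparse phased data. Let $\Pi$ be a finite, possibly empty, union of planes $\{\ell_m=0\}$, where the $\ell_m$ are nonzero real linear forms. Put $L=\prod_m\ell_m^2$.

**Theorem 3.1.** *Let $J$ be a source, and let $A$ be a continuous tangential field on $X$ such that*

$$|A|=|E^\infty(\cdot\,;J)|\ \text{ on }X,\qquad A=E^\infty(\cdot\,;J)\ \text{ on }X\cap\Pi .$$

*For every $\delta>0$ there is a source $J'$ such that*

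1. *$|E^\infty(\xi;J')|=|E^\infty(\xi;J)|$ for all $\xi\neq0$;*
2. *$E^\infty(\xi;J')=E^\infty(\xi;J)$ for all $\xi\in\Pi\setminus\{0\}$;*
3. *$|E^\infty(\xi;J')-A(\xi)|<\delta$ for all $\xi\in X$.*

*One can take $J'=TJ$, where $T$ is a unitary convolution operator on $L^2(\mathbb R^3)^3$ with compactly supported kernel and $\operatorname{div}TJ=\operatorname{div}J$. If $J$ is real and*

$$A(-\xi)=-\overline{A(\xi)}, \tag{3.1}$$

*one can instead take $J'$ real.*

The far field of every real source satisfies (3.1), so all the conditions on $A$ are necessary. The proof needs three lemmas. The first constructs the convolution operators.

Define

$$v(\xi)=\xi\times(1,i,0)^T,\qquad P(\xi)=|v(\xi)|^2=k^2+\xi_3^2 .$$

For $\xi\ne0$, each element of $\mathcal T_\xi$ equals $uv$ for a unique $u\in\mathbb H$. By (2.4),

$$\mathcal I=\{P\,(k^2\alpha+k\beta\mathsf j):\alpha,\beta\in\mathcal E\}$$

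is a two-sided ideal of $\mathcal A$. Hence $\Gamma_0=\Gamma\cap(1+\mathcal I)$ is a normal subgroup of $\Gamma$. So is $\Gamma_\Pi=\{w\in\Gamma:w=1\text{ on }\Pi\}$.

**Lemma 3.2.** *For $w\in\Gamma_0$ and $\xi\ne0$, define $U_w(\xi)$ to be the identity on $\mathbb C\xi$ and the map $uv\mapsto u\,w(\xi)\,v$ on $\mathcal T_\xi$. Then $U_w$ is a unitary $3\times3$ matrix function with entries in $\mathcal E$.*

*Proof.* Right multiplication by a unit quaternion is an isometry and commutes with left multiplication by $i$. Thus $U_w(\xi)$ is complex linear and unitary.

The field $v'=k\,\mathsf jv=-i\,\xi\times\bar v$ is polynomial. Let $F\in\mathbb C^3$ have tangential part $uv$, and put $a=F\cdot\bar v$ and $b=F\cdot\overline{v'}$. Then $Pu=a+k^{-1}b\,\mathsf j$. Writing $w-1=P(k^2\alpha+k\beta\mathsf j)$, we obtain

$$U_wF-F=(a+k^{-1}b\,\mathsf j)(k^2\alpha+k\beta\mathsf j)\,v=(k^2\alpha a-\bar\beta b)\,v+(\beta a+\bar\alpha b)\,v' .$$

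For constant $F$, the right side has components in $\mathcal E$. ∎

For a subgroup $\Lambda\subset\Gamma$, let $\overline\Lambda$ be the closure in $C(X,\mathbb H)$ of its restrictions to $X$, and set

$$\mathfrak g(\Lambda)=\{f\in C(X,\operatorname{Im}\mathbb H):e^{sf}\in\overline\Lambda\text{ for all }s\in\mathbb R\}.$$

In the Banach algebra $C(X,\mathbb H)$ we have

$$e^{f+g}=\lim_{n\to\infty}\big(e^{f/n}e^{g/n}\big)^n,\qquad e^{[f,g]}=\lim_{n\to\infty}\big(e^{f/n}e^{g/n}e^{-f/n}e^{-g/n}\big)^{n^2}. \tag{3.2}$$

Therefore $\mathfrak g(\Lambda)$ is a closed real Lie algebra. If $\Lambda_1$ and $\Lambda_2$ are normal in a common subgroup of $\Gamma$, their commutators lie in $\Lambda_1\cap\Lambda_2$, and so

$$[\mathfrak g(\Lambda_1),\mathfrak g(\Lambda_2)]\subset\mathfrak g(\Lambda_1\cap\Lambda_2). \tag{3.3}$$

**Lemma 3.3.** *Let $f\in C(X,\operatorname{Im}\mathbb H)$ vanish on $X\cap\Pi$. Then $f\in\mathfrak g(\Gamma_0\cap\Gamma_\Pi)$. If $f$ is symmetric, then also $f\in\mathfrak g(\Gamma_{\rm sym}\cap\Gamma_\Pi)$.*

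*Proof.* For real $a$ and complex $b$,

$$[ai,b\,\mathsf j]=2iab\,\mathsf j,\qquad[\mathsf j,ia\,\mathsf j]=2ai. \tag{3.4}$$

*Step 1: the groups $\Gamma_{\rm sym}$ and $\Gamma$.* The algebra $\mathfrak g(\Gamma_{\rm sym})$ contains $\xi_1i$, $\xi_2i$, $\xi_3i$ and $k\mathsf j$. By (3.4), it contains $k\,p(i\xi)\,\mathsf j$ for every real polynomial $p$. Since $k$ is even and positive on $X$, the Weierstrass theorem shows that it contains $b\,\mathsf j$ for every continuous $b$ with $b(-\xi)=\overline{b(\xi)}$. The second identity in (3.4) then gives $ai$ for every continuous, real, odd $a$. Thus $\mathfrak g(\Gamma_{\rm sym})$ contains all symmetric elements of $C(X,\operatorname{Im}\mathbb H)$.

The algebra $\mathfrak g(\Gamma)$ also contains the constant $i$. Every continuous $b$ can be written as $b_1+ib_2$ with $b_1,b_2$ as above. Hence (3.4) gives $\mathfrak g(\Gamma)=C(X,\operatorname{Im}\mathbb H)$.

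*Step 2: the group $\Gamma_0$.* Let $\tau=1/k_{\max}$, and define elements of $\mathcal A$ by

$$Y=\xi_3i+k\mathsf j,\qquad R=e^{\tau k\,i\mathsf j},\qquad Y'=RY .$$

Since $i\mathsf j$ anticommutes with $Y$, we have $YR=R^{-1}Y$. It follows that

$$Y^2=Y'^2=-P,\qquad [Y,Y']=2P\sin(\tau k)\,i\mathsf j\in\mathcal I .$$

The real functions $\cos(s\sqrt P)$ and $\sin(s\sqrt P)/\sqrt P$ belong to $\mathcal E$, as one sees by rescaling $\xi_3$. Therefore

$$e^{sY}=\cos(s\sqrt P)+\frac{\sin(s\sqrt P)}{\sqrt P}\,Y$$

belongs to $\Gamma$, and so does $e^{s'Y'}$. These two elements commute modulo $\mathcal I$, so their group commutator lies in $\Gamma_0$. By (3.2), $[Y,Y']\in\mathfrak g(\Gamma_0)$.

The function $P\sin(\tau k)$ has no zero on $X$, and $\mathfrak g(\Gamma_0)$ is an ideal of $\mathfrak g(\Gamma)$ by (3.3). Bracketing $[Y,Y']$ with continuous real multiples of $i$ and $\mathsf j$ gives all such multiples of $\mathsf j$ and $i$. One more bracket gives those of $i\mathsf j$. Hence $\mathfrak g(\Gamma_0)=C(X,\operatorname{Im}\mathbb H)$.

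*Step 3: the planes.* Let $\Lambda$ be $\Gamma_0$ or $\Gamma_{\rm sym}$. We use (3.3) inside $\Gamma$ or $\Gamma_{\rm sym}$, respectively. The function $e^{s\ell_mi}$ is symmetric and equals $1$ on the $m$th plane. Bracket $b\,\mathsf j\in\mathfrak g(\Lambda)$ twice with each $\ell_mi$. This gives $Lb\,\mathsf j\in\mathfrak g(\Lambda\cap\Gamma_\Pi)$. A further bracket with $\mathsf j$ gives $Lai$, where $a$ is odd in the symmetric case.

So $\mathfrak g(\Lambda\cap\Gamma_\Pi)$ contains $Lg$ for all, respectively all symmetric, $g\in C(X,\operatorname{Im}\mathbb H)$. Finally, $Lf/(L+1/n)\to f$ uniformly on $X$. ∎

**Lemma 3.4.** *Let $X_0\subset X$ be closed and contain $X\cap\Pi$. Let $w_0:X_0\to\mathbb H$ be continuous, with $|w_0|=1$ on $X_0$ and $w_0=1$ on $X\cap\Pi$. Then $w_0$ is a uniform limit on $X_0$ of elements of $\Gamma_0\cap\Gamma_\Pi$. If $X_0=-X_0$ and $w_0$ is symmetric, it is also a uniform limit of elements of $\Gamma_{\rm sym}\cap\Gamma_\Pi$.*

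*Proof.* Extend $w_0$ to an element of $C(X,\mathbb H)$ by Tietze's theorem. By the last line of the previous proof and the Weierstrass theorem, there is an $\mathbb H$-valued polynomial $p$ such that $g=1+Lp$ is as close to $w_0$ on $X_0$ as we wish. In the symmetric case, we make $p$ symmetric by averaging.

Now add to $p$ the symmetric function

$$c_0+(h\cdot\xi)\,i+c_1\mathsf j+(h'\cdot\xi)\,i\mathsf j,\qquad c_0,c_1\in\mathbb R,\quad h,h'\in\mathbb R^3 .$$

For $\xi\notin\Pi\cup\{0\}$, the value $g(\xi)$ is a submersive function of these parameters. We apply the parametric transversality theorem [7, Chapter 3] to $\{0\}$ and $\mathbb R$, which have codimensions $4$ and $3$ in $\mathbb H$. For almost all parameters, $g$ has no zero in $X\setminus\Pi$ and takes no real value on the surface $\{|\xi|=k_{\min}\}\setminus\Pi$. Choose small parameters with this property. On $\Pi$ we have $g=1$.

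For $0\le s\le1$, the two paths

$$g\big(((1-s)k+sk_{\min})\hat x\big)\qquad\text{and}\qquad(1-s)\,g(k_{\min}\hat x)+s$$

together join $g$ to $1$ through functions without zeros on $X$. All these functions equal $1$ on $X\cap\Pi$, and they are symmetric if $g$ is. Normalize them, subdivide the path finely, and take principal logarithms of consecutive quotients. This gives $g/|g|=e^{f_1}\cdots e^{f_n}$ with each $f_l$ as in Lemma 3.3, which completes the proof. ∎

*Proof of Theorem 3.1.* Write $E^\infty=E^\infty(\cdot\,;J)$, and let

$$X_1=\{\xi\in X:|E^\infty(\xi)|\ge\delta/3\},\qquad X_0=X_1\cup(X\cap\Pi).$$

Outside $X_1$, assertion 3 follows from assertion 1.

Write $E^\infty=uv$ and $A=u'v$ with continuous quaternion coefficients. Define $w_0=u^{-1}u'$ on $X_1$ and $w_0=1$ on $X\cap\Pi$. The two definitions agree on the overlap, and $|w_0|=1$. By Lemma 3.4, choose $w\in\Gamma_0\cap\Gamma_\Pi$ with $|E^\infty||w-w_0|<\delta$ on $X_0$, and let $T=U_w(D)$.

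By Lemma 3.2, $T$ is unitary and has a compactly supported kernel. It preserves the divergence because $\xi\cdot U_wF=\xi\cdot F$. The far field of $TJ$ is $uwv$, so assertions 1–3 hold.

In the real case, define $w_0$ on $X_1$ by $A=w_0E^\infty$ instead. The fields $A$, $E^\infty$ and $\mathsf jE^\infty$ all satisfy (3.1), so $w_0$ is symmetric. Approximate it by $w\in\Gamma_{\rm sym}\cap\Gamma_\Pi$ and take $J'=J_w$ from Theorem 2.1. ∎

We now apply the theorem to the DSM of [9]. That method images a strip with normal $\hat x$ containing the source by means of the indicator

$$I_{\hat x}(z,e;J)=\Big|\int_K e\cdot E^\infty(k\hat x;J)\,e^{ik\hat x\cdot z}\,dk\Big|,\qquad z\in\mathbb R^3,\quad e\in\mathbb S^2,\quad e\cdot\hat x=0 .$$

**Corollary 3.5.** *Let $J$ be a source and $\delta>0$.*

*(a) Let $\hat x_1,\dots,\hat x_N$ be pairwise non-parallel directions and $s_1,\dots,s_N\in\mathbb R$. There is a source $J'$ with the same intensity as $J$, real if $J$ is real, such that*

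$$|I_{\hat x_m}(z,e;J')-I_{\hat x_m}(z-s_m\hat x_m,e;J)|<\delta\qquad\text{for all }m,\ z,\ e.$$

*(b) Let $J^\sharp$ be any source with $|E^\infty(\cdot\,;J^\sharp)|<|E^\infty(\cdot\,;J)|$ on $X$. There is a source $J'$ with the same intensity as $J$ such that*

$$|I_{\hat x}(z,e;J')-I_{\hat x}(z,e;J^\sharp)|<\delta\qquad\text{for all }\hat x,\ e\text{ and }|z|\le1/\delta .$$

*Proof.* (a) Choose a continuous odd real function $s$ on $\mathbb S^2$ with $s(\hat x_m)=s_m$. Apply Theorem 3.1 to $A=e^{-iks(\hat x)}E^\infty(\cdot\,;J)$, with $\Pi=\emptyset$ and tolerance $\delta/|K|$.

(b) Write $E^\infty(\cdot\,;J^\sharp)=uv$. The function $u$ is smooth near $X$, so $u(X)$ has measure zero in $\mathbb H$. Hence there are arbitrarily small $u_0\in\mathbb H$ for which $A_0=(u-u_0)v$ satisfies $0<|A_0|<|E^\infty(\cdot\,;J)|$ on $X$. For $n\geq1$ set

$$A_n=(1+e^{ink}\rho\,\mathsf j)A_0,\qquad \rho=\big(|E^\infty(\cdot\,;J)|^2/|A_0|^2-1\big)^{1/2}.$$

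Then $|A_n|=|E^\infty(\cdot\,;J)|$. By the Riemann–Lebesgue lemma, the contribution of $A_n-A_0$ to the integral tends to zero, uniformly on the compact set of parameters $(\hat x,e,z)$. Apply Theorem 3.1 to $A_n$ with $u_0$ small and then $n$ large. ∎

**Remark 3.6.**

- If the intensity of $J$ has no zero on $X$, part (b) applies to a small multiple of any source. The DSM image of any object is then compatible with the intensity of $J$.
- The operators used above preserve every Sobolev space $H^s$. Thus $J'$ is smooth whenever $J$ is.
- The support of $J'$ must in general grow as $\delta\to0$. Otherwise, a compactness argument would force $A$ to be real analytic. We do not estimate this growth.
- The phaseless uniqueness theorem of [9] uses a reference dipole and a polarization component, so it is not affected by these results.

## 4. Generic uniqueness for IP-B

Let $\Omega$ be the ball $\{|y|<R\}$ or the cuboid $\prod_{l=1}^3(-R_l,R_l)$. Let $\mathcal H$ be either $L^2(\Omega;\mathbb C^3)$ or $L^2(\Omega;\mathbb R^3)$, with functions extended by zero.

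**Theorem 4.1.** *There is a dense $G_\delta$ set $\mathcal R\subset\mathcal H$ with the following property. Suppose that $J\in\mathcal R$, that $J'\in L^2(\Omega;\mathbb C^3)$, and that their intensities agree on a nonempty open subset of $\mathbb S^2\times K$. Then, for some $|c|=1$,*

$$\operatorname{curl}J'=c\operatorname{curl}J\qquad\text{or}\qquad\operatorname{curl}J'=c\operatorname{curl}J^* .$$

We construct a dense set of sources for which the problem reduces to one about polynomials. A polynomial field $V$ is *transverse* if $\xi\cdot V=0$. Moduli, conjugates, and real and imaginary parts are taken for real $\xi$. Irreducibility is over $\mathbb C$.

**Lemma 4.2.** *(a) Let $V,V'$ be real transverse polynomial fields with $|V|=|V'|$. If $|V|^2$ is irreducible, then $V'=\pm V$.*

*(b) Let $m\ge3$ be odd. Then $|\xi\times M|^2$ is irreducible for a dense set of real polynomial fields $M$ of degree at most $m$. The same holds within the subspace of odd fields.*

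*Proof.* (a) Suppose that $V'\ne\pm V$. Write $V-V'=gW$ and $V+V'=g'W'$, where $g,g'$ are nonzero real polynomials and each of $W,W'$ has coprime components. The fields $\xi,W,W'$ are mutually orthogonal. Hence $\xi\times W=\gamma W'$ and $\xi\times W'=\gamma'W$ with rational functions $\gamma,\gamma'$, which are polynomials by coprimality.

We have $\gamma\gamma'=-k^2$, and $k^2$ is irreducible. After replacing $V'$ by $-V'$ if necessary, $\gamma$ is therefore constant. Then

$$4|V|^2=|W|^2\,(g^2+\gamma^{-2}k^2g'^2).$$

The first factor is nonconstant because $W$ is transverse and nonzero. The second is nonconstant because $g'\neq0$. This contradicts irreducibility.

(b) The irreducible polynomials of degree exactly $2m+2$ form a Zariski open subset of those of degree at most $2m+2$. So one odd example suffices. For $M=(-\xi_2,\xi_1^m,0)^T$,

$$|\xi\times M|^2=(\xi_1^{2m}+\xi_2^2)\,\xi_3^2+(\xi_1^{m+1}+\xi_2^2)^2 .$$

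The two coefficients of this quadratic in $\xi_3$ are coprime, and their quotient is not a square in $\mathbb C(\xi_1,\xi_2)$. By Gauss's lemma, the polynomial is irreducible. ∎

The next lemma builds two small references into the source itself.

**Lemma 4.3.** *Let $M_0$ be a complex polynomial field of degree at most $m$ such that $|\xi\times\operatorname{Im}M_0|^2$ is irreducible. Let $f$ be a real polynomial of degree $n>2m+2$ with $n$ distinct real zeros. For $\eta>0$, put*

$$M=\eta f(\xi_1)e_1+\eta f(\xi_2)e_2+f(\xi_3)M_0,\qquad B=\xi\times M, \tag{4.1}$$

*where $e_1,e_2$ are coordinate vectors. Every transverse polynomial field $Q$ with $|Q|=|B|$ equals $cB$ or $c\bar B$ for some $|c|=1$.*

*Proof.* Write $f_l=f(\xi_l)$ and $B=\sum_lf_lB_l$, where

$$B_1=\eta\,\xi\times e_1,\qquad B_2=\eta\,\xi\times e_2,\qquad B_3=\xi\times M_0 .$$

The products $\xi^\gamma f_1^{\nu_1}f_2^{\nu_2}f_3^{\nu_3}$ with $0\le\gamma_l<n$ have leading monomials $\xi^{\gamma+n\nu}$. They therefore form a basis of the polynomials that is compatible with total degree. Since $\deg Q=\deg B\le n+m+1<2n$, we can write

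$$Q=Q_0+\sum_{l=1}^3f_lQ_l,$$

where $\deg Q_l\le m+1$ for $l=1,2,3$, and $Q_0$ has degree less than $n$ in each variable.

The field $B$ vanishes on the real grid $\{f_1=f_2=f_3=0\}$. So does $Q$, and hence $Q_0=0$. Since $2m+2<n$, comparing coefficients in this basis gives

$$\xi\cdot Q_l=0,\qquad\operatorname{Re}(Q_l\cdot\overline{Q_{l'}})=\operatorname{Re}(B_l\cdot\overline{B_{l'}}),\qquad l,l'=1,2,3. \tag{4.2}$$

For $l=1,2$, the identity $|Q_l|=|B_l|$ shows that $Q_l$ is linear and vanishes on $\mathbb Re_l$. A transverse linear field has the form $\xi\times p$, so $Q_l=c_lB_l$ with $|c_l|=1$. Since $B_1\cdot B_2=-\eta^2\xi_1\xi_2\not\equiv0$, (4.2) gives $c_1=c_2$. Divide $Q$ by this constant.

By (4.2), $\operatorname{Re}(Q_3-B_3)$ is now orthogonal to $\xi$, $B_1$ and $B_2$. These span $\mathbb R^3$ when $\xi_3\ne0$, so $\operatorname{Re}Q_3=\operatorname{Re}B_3$. It follows that $|\operatorname{Im}Q_3|=|\operatorname{Im}B_3|$. Lemma 4.2(a) gives $Q_3=B_3$ or $Q_3=\overline{B_3}$, that is, $Q=B$ or $Q=\bar B$. ∎

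For an integer $N\ge1$ and $0<\tau<1$, define

$$\sigma_N(t)=\prod_{n>N}\Big(1-\frac{t^2}{n^2\pi^2}\Big),\qquad\chi(t)=\prod_{n\ge1}\frac{\sin(2^{-n}t)}{2^{-n}t},\qquad\psi(t)=\sigma_N((1-\tau)t)\,\chi(\tau t).$$

Set $\phi_{N,\tau}(\xi)=\psi(Rk)$ for the ball and $\phi_{N,\tau}(\xi)=\prod_l\psi(R_l\xi_l)$ for the cuboid. These functions are real and even, and they equal $1$ at the origin.

**Lemma 4.4.** *The fields $J$ with $\hat J=\phi_{N,\tau}M$, for some $N$, $\tau$ and polynomial field $M$, are smooth and supported in $\overline\Omega$. Those that belong to $\mathcal H$ are dense in $\mathcal H$.*

*Proof.* We argue componentwise. Fix $\tau$ and put $\Omega'=(1-\tau)\Omega$. The part of $\phi_{N,\tau}$ formed from $\chi$ decreases rapidly. It is the Fourier transform of a smooth probability density $\varrho_\tau$ supported in $\tau\overline\Omega$, namely an infinite convolution of uniform measures on spheres or segments.

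Consider the following functions on $\Omega'$, extended by zero. For the cuboid, take the exponentials of the Fourier basis. For the ball, of radius $a=(1-\tau)R$, take $\sin(n\pi|y|/a)/|y|$ with $n\ge1$. The transforms of the latter are constant multiples of

$$\frac{\sin(ak)}{k\,(a^2k^2-n^2\pi^2)} .$$

In both cases, each transform is a polynomial times the part of $\phi_{N,\tau}$ formed from $\sigma_N$, once $N$ is large. Conversely, partial fractions express that part as a finite combination of these transforms. This proves the first assertion.

Let $\mathcal V_\tau$ be the $L^2$ closure of the functions whose transforms lie in the increasing union $\bigcup_N\phi_{N,\tau}\mathbb C[\xi]$. For the cuboid, completeness of the Fourier basis gives $\mathcal V_\tau\supset\varrho_\tau*L^2(\Omega')$.

For the ball, the functions above are complete among radial functions. Hence $\mathcal V_\tau$ contains $(\partial^\gamma\varrho_\tau)*g=\varrho_\tau*\partial^\gamma g$ for every radial $g\in C_c^\infty(\Omega')$. For such $g$, we have $y_lg=\partial_l\tilde g$ with another radial $\tilde g\in C_c^\infty(\Omega')$. By Leibniz's rule, the span of all $\partial^\gamma g$ is therefore invariant under multiplication by polynomials, and so it is dense in $L^2(\Omega')$. Again $\mathcal V_\tau\supset\varrho_\tau*L^2(\Omega')$.

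Letting $\tau\to0$ proves density in the complex case. Taking real parts preserves the form $\phi_{N,\tau}M$, which proves the real case. ∎

Let $\mathcal B$ be the space of Fourier transforms of divergence-free vector distributions supported in $\overline\Omega$. It contains $\xi\times\hat J'$ for every $J'\in L^2(\Omega;\mathbb C^3)$. We recall three classical results.

- A quotient of entire functions of exponential type that is itself entire has exponential type (Lindelöf [11]).
- An entire function of exponential type with polynomial growth on $\mathbb R$ is the transform of a compactly supported distribution (Paley–Wiener–Schwartz [8, Section 7.3]).
- The convex hulls of compact supports add under convolution (Titchmarsh [8, Theorem 4.3.3]).

**Lemma 4.5.** *Let $\phi=\phi_{N,\tau}$ and let $B$ be a polynomial field. If $G\in\mathcal B$ and $|G|=|\phi B|$ on $\mathbb R^3$, then $G=\phi Q$ for a transverse polynomial field $Q$.*

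*Proof.* Fix $\theta\in\mathbb S^2$, and let $S_\theta=\{y\cdot\theta:y\in\overline\Omega\}$.

The function $\chi$ is the transform of a measure with support $[-1,1]$, and $\sin t/t$ is a polynomial multiple of $\sigma_N$. By Titchmarsh's theorem, the support of the inverse transform of $\psi$ has convex hull $[-1,1]$. The corresponding hull for $t\mapsto\phi(t\theta)$ is therefore exactly $S_\theta$. All zeros of this entire function are real.

Let $G_l$ be a component of $G$ and put $q(t)=G_l(t\theta)/\phi(t\theta)$. On the real axis, $|q(t)|\le|B(t\theta)|$. Hence $q$ is entire, and it is the transform of a compactly supported distribution. The inverse transform of $G_l(t\theta)$ is supported in $S_\theta$. Titchmarsh's theorem therefore forces the inverse transform of $q$ to be supported in $\{0\}$. So $q$ is a polynomial, of degree at most $\deg B$.

This holds for every $\theta$. Thus the Taylor series of $G/\phi$ at the origin has no terms of degree above $\deg B$, and the claim follows by analytic continuation. ∎

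*Proof of Theorem 4.1.* For $J\in\mathcal H$, set

$$O(J)=\{c\,\xi\times\hat J,\ c\,\xi\times\overline{\hat J}:|c|=1\}.$$

Let $\mathcal R$ be the set of $J$ such that every $G\in\mathcal B$ with $|G|=|\xi\times\hat J|$ belongs to $O(J)$. By (2.1) and analyticity, these sources have the stated uniqueness property.

*The set $\mathcal R$ is a $G_\delta$.* For an integer $r\ge1$, let $\mathcal N_r$ be the set of $J$ for which some such $G$ has distance at least $1/r$ from $O(J)$, in the supremum norm on $\{|\xi|\le1\}$. Since $O(J)$ is compact and all these fields are analytic, $\mathcal H\setminus\mathcal R=\bigcup_r\mathcal N_r$.

Suppose that $J_n\in\mathcal N_r$ converge to $J$, with corresponding fields $G_n$. The inverse transforms of the $G_n$ are bounded in $H^{-1}(\mathbb R^3)^3$ and supported in $\overline\Omega$. A subsequence converges weakly, and along it $G_n$ converges locally uniformly to some $G\in\mathcal B$. The equality of moduli and the distance bound pass to the limit. Hence $\mathcal N_r$ is closed.

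*The set $\mathcal R$ is dense.* By Lemma 4.4, it suffices to approximate a source in $\mathcal H$ with transform $\phi M_0$, where $\phi=\phi_{N,\tau}$. In the real case, $\operatorname{Re}M_0$ is even and $\operatorname{Im}M_0$ is odd. Fix an odd $m\ge\max(3,\deg M_0)$. By Lemma 4.2(b), after a small perturbation within $\mathcal H$, we may assume that $|\xi\times\operatorname{Im}M_0|^2$ is irreducible.

Define $M$ by (4.1) with

$$f(t)=\prod_{l=1}^{m+2}\Big(1-\frac{\eta^2t^2}{l^2}\Big),$$

and let $\hat J_\eta=\phi M$. Since $f$ is real and even, $J_\eta\in\mathcal H$. Lemmas 4.5 and 4.3 show that $J_\eta\in\mathcal R$. As $\eta\to0$, we have $M\to M_0$ in a fixed finite-dimensional space of polynomials, so $\phi M\to\phi M_0$ in $L^2$. ∎

**Remark 4.6.** Theorem 4.1 is sharp in two respects, for real as well as complex sources. Both follow from Theorem 2.2, applied to $J^{(t)}$ with small $t$, and from $\Omega=-\Omega$.

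- If $J'$ may be supported in a neighborhood of $\overline\Omega$, however small, then no radiating $J\in\mathcal H$ is determined up to equivalence.
- The exceptional set $\mathcal H\setminus\mathcal R$ is dense. It contains every radiating source with compact support in the open set $\Omega$.

## 5. An explicit example

One of the test sources in [9] is a constant real current $p\ne0$ on the unit ball, $J=p\,\mathbf 1_{\{|y|<1\}}$. Here $J^*=J$. Let $t>1$ and $r=|y|$. Kirchhoff's formula gives

$$u(y,t)=\frac{\sin(t|D|)}{|D|}\mathbf 1_{\{r<1\}}=\frac{1-(r-t)^2}{4r}\,\mathbf 1_{\{|r-t|<1\}} .$$

The source $J^{(t)}=(\partial_tu)\,p+\nabla u\times p$ of Theorem 2.2 is therefore

$$J^{(t)}(y)=\Big(\frac{r-t}{2r}\,p+\frac{t^2-1-r^2}{4r^3}\,y\times p\Big)\mathbf 1_{\{t-1<r<t+1\}} .$$

It is real, bounded and supported in a spherical shell. With $b(k)=4\pi(\sin k-k\cos k)/k^3$, its far field is

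$$E^\infty(k\hat x;J^{(t)})=ikZ\,b(k)\big[\cos(tk)\,(p-(p\cdot\hat x)\hat x)+i\sin(tk)\,\hat x\times p\big].$$

The modulus equals $kZ|b(k)||\hat x\times p|$, which is the intensity of $J$. Thus the ball and all these shells radiate the same energy in every direction and at every frequency. The smallest strips containing them have widths $2$ and $2t+2$, respectively, and for $t>2$ the shell is disjoint from the ball.
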